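\documentclass{amsart}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title[A short proof of the expansion for inverse moments]{A short proof of the central moment expansion for inverse moments of binomial and Poisson distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of \v Znidari\v c's asymptotic expansion, in terms of central moments, for the inverse moments of any real order $r>0$ of binomial and Poisson distributions. One Taylor inequality, valid on the whole range of the variable, replaces the usual separate treatment of the centre and the tails. No generating functions or moment recursions are needed. In the binomial case the error estimate is uniform in $p$ for $np\ge2$.
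\end{abstract}

\maketitle

\section{Introduction}

Inverse moments appear whenever one divides by a random count. Examples range from life testing~\cite{ML} to the running time of quantum algorithms~\cite{ZH}. We shall be concerned with the sums
\begin{equation}
f_r(n)=\sum_{i=1}^n\binom{n}{i}p^iq^{n-i}\frac1{i^r},
\qquad
g_r=\sum_{i=1}^\infty {\rm e}^{-\lambda}\frac{\lambda^i}{i!}\frac1{i^r},
\label{eq:def}
\end{equation}
where $r>0$ is real, $0<p<1$, $q=1-p$ and $\lambda>0$. \v Znidari\v c~\cite[Theorems 1 and 2]{Z} expanded them to all orders in inverse powers of $np+q$ and $\lambda+1$, with central moments as coefficients. Our aim is a short and complete proof of these two expansions. We begin with the earlier work.

The idea of averaging the Taylor series of $1/x$ goes back to Bohlmann in 1913, see the account by Audenaert~\cite{Au}. Stephan~\cite{St} used inverse factorials instead. For $f_1(n)$, expansions of all orders were found by Marciniak and Weso\l owski~\cite{MW} and by Rempa\l a~\cite{Re}, while Jones and Zhigljavsky~\cite{JZ} treated the Poisson distribution. The derivation in~\cite{Z} starts from a Laplace integral, integrates a generating function term by term, and finds the size of each term from a differential recursion. The remainder is not estimated there.

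The closest complete proof is that of Yu~\cite[Theorem 2]{Yu}, who follows Berndt's treatment~\cite{Be} of a series of Ramanujan. Applied to the function $(1+x)^{-r-1}$, and combined with identities (\ref{eq:shift}) and (\ref{eq:shiftP}) below, his theorem gives both expansions, the binomial one for fixed $p$. Yu cuts the range of the variable into three intervals. On the middle one he uses Lagrange's remainder. On the outer two he proves exponential bounds for the contributions of the function and of its Taylor polynomial. The central moments are estimated by a recursion involving cumulants. Recently Volkov~\cite[Theorem 4.1]{Vo} treated natural exponential families by a similar division, with the tails controlled by a high even moment. Zacharovas~\cite{Za} reached the Poisson case through finite differences. These results apply to much more general functions than negative powers.

For negative powers no division is necessary. The signs of the derivatives show that the Taylor remainder of $(1+x)^{-r-1}$ about $\lambda$, after an even number $M$ of terms, lies between $0$ and $(1-x/\lambda)^M$ for \emph{all} $x\ge0$. Near $\lambda$ this bound is too large by a factor of order $\lambda^{r+1}$. But the exponent lost does not depend on $M$, so it suffices to expand further than required and discard the extra terms.

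The ingredients are classical. The remainder is bounded as in the textbook proof of Bernstein's theorem on functions with nonnegative derivatives~\cite[Chapter 9]{Ap}. Polynomial bounds of this kind have also been used to sharpen Jensen's inequality, see Liao and Berg~\cite{LB} and, for higher orders, Streeter and Dillon~\cite[Section 4.4]{SD} and references therein. Identity (\ref{eq:shift}) is the usual size-bias identity, and the central moments are estimated by the count familiar from the method of moments. Our contribution is the observation that together they prove the full expansion, with no separate tail estimate. Every step is proved below.

Section~\ref{sec:bin} contains the proof for the binomial distribution. Section~\ref{sec:poi} carries it over to the Poisson distribution, and Section~\ref{sec:gen} records what it gives for other distributions on $[1,\infty)$.

\section{Expansion for the Binomial Distribution}
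\label{sec:bin}

Let $X$ be binomial with parameters $n-1$ and $p$. Since $i\binom ni=n\binom{n-1}{i-1}$,
\begin{equation}
f_r(n)=np\sum_{i=1}^n\binom{n-1}{i-1}p^{i-1}q^{n-i}\frac1{i^{r+1}}
=np\;\E\frac1{(1+X)^{r+1}}.
\label{eq:shift}
\end{equation}
The mean of $1+X$ is $np+q$, which accounts for the expansion parameter. We need one lemma for the remainder and one for the terms. Throughout, $\binom{r+k}{k}=(r+1)\cdots(r+k)/k!$.

\begin{lemma}
\label{lem:taylor}
Let $r>-1$ and let $M\ge2$ be even. Let $X\ge0$ be any random variable with mean $\lambda>0$ and finite central moments $\mu_0,\dots,\mu_M$. Then
\begin{equation}
0\le\E\frac1{(1+X)^{r+1}}
-\sum_{k=0}^{M-1}\binom{r+k}{k}\frac{(-1)^k\mu_k}{(\lambda+1)^{r+1+k}}
\le\frac{\mu_M}{\lambda^M}.
\end{equation}
\end{lemma}

\begin{proof}
The function $h(z)=(\lambda+1-z)^{-r-1}$ and all its derivatives are positive for $z\le\lambda$. For such $z$, Taylor's formula reads
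\begin{equation}
h(z)=\sum_{k=0}^{M-1}\binom{r+k}{k}\frac{z^k}{(\lambda+1)^{r+1+k}}+z^Mw(z),
\label{eq:taylor}
\end{equation}
where
\[
w(z)=\int_0^1\frac{(1-u)^{M-1}}{(M-1)!}\,h^{(M)}(uz)\,{\rm d}u
\]
is positive and increasing because $h^{(M)}$ is. At $z=\lambda$ the left side of (\ref{eq:taylor}) is $1$ and every term on the right is positive, so $\lambda^Mw(\lambda)\le1$. As $M$ is even, it follows that $0\le z^Mw(z)\le z^M/\lambda^M$ for all $z\le\lambda$. Now put $z=\lambda-X$ in (\ref{eq:taylor}) and take expectations.
\end{proof}

\begin{lemma}
\label{lem:mom}
Let $\mu_k(N)$ be the $k$-th central moment of the binomial distribution with parameters $N$ and $p$, and let $\lambda=Np$. For $k\ge1$,
\begin{equation}
|\mu_k(N)|\le\sum_{1\le j\le k/2}\frac{j^k}{j!}\,\lambda^j.
\label{eq:mom}
\end{equation}
\end{lemma}

\begin{proof}
We have $\mu_k(N)=\E(\xi_1+\dots+\xi_N)^k=\sum\E(\xi_{i_1}\cdots\xi_{i_k})$, where the $\xi_i$ are independent centred Bernoulli variables. A term vanishes if some index occurs exactly once, so a nonzero term has $j\le k/2$ distinct indices. Its absolute value is at most $p^j$, since $|\xi_i|\le1$ gives $|\E\xi_i^b|\le\E\xi_i^2\le p$ for $b\ge2$. The number of terms with $j$ distinct indices is at most $\binom Nj j^k\le N^jj^k/j!$.
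\end{proof}

The expansion now follows. For fixed $p$ and $n\to\infty$ it is Theorem~1 of~\cite{Z}. As usual, $\lceil x\rceil$ is the least integer not less than $x$.

\begin{theorem}
\label{thm:bin}
Let $r>0$ be real and let $m\ge1$ be an integer. For $np\ge2$,
\begin{equation}
f_r(n)=\frac{np}{(np+q)^{r+1}}
\left\{\sum_{k=0}^{m-1}(-1)^k\binom{r+k}{k}\frac{\mu_k(n-1)}{(np+q)^k}
+\cO\bigl((np)^{-\lceil m/2\rceil}\bigr)\right\},
\label{eq:main}
\end{equation}
and the term with index $k$ is $\cO((np)^{-\lceil k/2\rceil})$. The implied constants are independent of $n$ and $p$.
\end{theorem}

\begin{proof}
Take $X$ as in (\ref{eq:shift}). Its mean $\lambda=(n-1)p$ satisfies $\lambda+1=np+q$ and $\lambda\ge np/2\ge1$. By Lemma~\ref{lem:mom} its central moments are $\mu_k=\cO(\lambda^{\lfloor k/2\rfloor})$, so
\[
t_k:=(-1)^k\binom{r+k}{k}\frac{\mu_k}{(\lambda+1)^k}=\cO\bigl(\lambda^{-\lceil k/2\rceil}\bigr).
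\]
Fix an even $M\ge m+2r+3$. Lemma~\ref{lem:taylor} gives
\begin{equation}
\E\Bigl(\frac{\lambda+1}{X+1}\Bigr)^{r+1}
=\sum_{k=0}^{M-1}t_k+\cO\bigl(\lambda^{r+1-M/2}\bigr)
=\sum_{k=0}^{m-1}t_k+\cO\bigl(\lambda^{-\lceil m/2\rceil}\bigr),
\label{eq:drop}
\end{equation}
because $M/2-r-1\ge(m+1)/2\ge\lceil m/2\rceil$ and each of $t_m,\dots,t_{M-1}$ is $\cO(\lambda^{-\lceil m/2\rceil})$. Inserting this into (\ref{eq:shift}) proves (\ref{eq:main}).
\end{proof}

Identity (\ref{eq:shift}) and Lemma~\ref{lem:taylor} by themselves give a statement that does not require $np$ to be large.

\begin{corollary}
For $r>0$, $n\ge2$ and even $M\ge2$,
\[
0\le f_r(n)-\frac{np}{(np+q)^{r+1}}\sum_{k=0}^{M-1}(-1)^k\binom{r+k}{k}\frac{\mu_k(n-1)}{(np+q)^k}
\le\frac{np\,\mu_M(n-1)}{(np-p)^M}.
\]
In particular, an even number of terms always gives a lower bound for $f_r(n)$.
\end{corollary}

\section{Expansion for the Poisson Distribution}
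\label{sec:poi}

The bound (\ref{eq:mom}) depends on $N$ and $p$ only through the mean, so it survives the Poisson limit. This yields Theorem~2 of~\cite{Z}.

\begin{theorem}
Let $r>0$ be real, let $m\ge1$ be an integer, and let $\tilde\mu_k$ be the central moments of the Poisson distribution with mean $\lambda\ge1$. Then
\begin{equation}
g_r=\frac{\lambda}{(\lambda+1)^{r+1}}
\left\{\sum_{k=0}^{m-1}(-1)^k\binom{r+k}{k}\frac{\tilde\mu_k}{(\lambda+1)^k}
+\cO\bigl(\lambda^{-\lceil m/2\rceil}\bigr)\right\},
\label{eq:mainP}
\end{equation}
with an implied constant depending only on $r$ and $m$.
\end{theorem}

\begin{proof}
Let $X$ be Poisson with mean $\lambda$. Shifting the index in (\ref{eq:def}) gives
\begin{equation}
g_r=\lambda\;\E\frac1{(1+X)^{r+1}}.
\label{eq:shiftP}
\end{equation}
The binomial distribution with parameters $N$ and $\lambda/N$ has factorial moments $j!\binom Nj(\lambda/N)^j$. As $N\to\infty$ these tend to $\lambda^j$, the factorial moments of $X$. Since $(x-\lambda)^k$ is a linear combination of falling factorials, the central moments converge as well. Hence $\tilde\mu_k$ obeys the bound (\ref{eq:mom}). This bound and Lemma~\ref{lem:taylor} are all that was used to derive (\ref{eq:drop}), and inserting (\ref{eq:drop}) into (\ref{eq:shiftP}) proves (\ref{eq:mainP}).
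\end{proof}

\section{Other positive distributions}
\label{sec:gen}

For general distributions, \cite{Z} closes with a formal series involving the cumulant generating function, stated without a remainder estimate. We do not treat that series. Our argument gives instead the following expansion, in central moments alone.

\begin{theorem}
Let $r>0$ and $\delta>0$. Consider a family of random variables $Y\ge1$ with means $a\to\infty$, whose central moments satisfy $\mu_k=\cO(a^{(1-\delta)k})$ for each $k$. Then for every integer $m\ge1$,
\begin{equation}
\E\frac1{Y^r}=\frac1{a^r}
\left\{\sum_{k=0}^{m-1}(-1)^k\binom{r+k-1}{k}\frac{\mu_k}{a^k}+\cO\bigl(a^{-\delta m}\bigr)\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:taylor} to $X=Y-1$, with $r-1$ in place of $r$ and with an even $M\ge m+r/\delta$. The error is at most $\mu_M/(a-1)^M=\cO(a^{-\delta M})=\cO(a^{-r-\delta m})$. The terms with $m\le k<M$ are $\cO(a^{-r-\delta k})$, so they are absorbed into this error.
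\end{proof}

\end{document}
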